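\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\tL}{\widetilde{\mathbf{L}}^{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\bf Sharp Time-Scale Separation for Consensus over Directed and Switching Cluster Networks: An Adjoint Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributed consensus over a network of $r$ tightly connected clusters whose links may be directed and may switch arbitrarily fast. We determine how strongly the clusters must be connected for the network to converge at the rate of its $r$-node aggregate. Let $\sigma$ be the internal spectral gap, $d$ the largest external weight of a cluster, $\tau$ the time constant of the aggregate, and $\kappa=d\tau/N_{\min}$, where $N_{\min}$ is the smallest cluster size. Our main result is that the answer is governed by $\epsilon=(d/\sigma)\min\{\kappa,\sqrt{r\kappa}\}$. For small $\epsilon$ the network converges at rate $(1-O(\epsilon))/\tau$, while for large $\epsilon$ its rate can be as low as $e^{-\Omega(\epsilon)}/\tau$. When the total weights between clusters are constant, a ratio $\sigma/d$ of order $\min\{\sqrt\kappa,r^{3/2}\}$ is enough, and the order $r^{3/2}$ cannot be lowered. The analysis applies the split into fast and slow variables to the adjoint system. The lower bounds come from explicit networks.
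\end{abstract}

\section{Introduction}
Power grids, sensor networks and robot teams often consist of well connected groups that are joined by few links. Consensus over such a network runs on two time scales: each group agrees internally, and the groups then move like the nodes of a small aggregate network \cite{chow,biyik}. A designer would like to read the convergence rate from the aggregate alone, and needs to know when this is safe.

Dutta, Boker and Doan \cite{dbd} gave a quantitative answer for fixed undirected networks. Let $\sigma$ be the smallest internal spectral gap and $\tL$ the aggregate Laplacian. Their main theorem states that a quadratic Lyapunov function decays at rate $\sigma_2(\tL)/(2N_{\max})$ provided that
\begin{equation}\label{eq:old}
\frac{\sigma}{\|\tL\|}\ \ge\ 2\kappa_0,\qquad \kappa_0=\frac{\|\tL\|}{N_{\min}}\cdot\frac{N_{\max}}{\sigma_2(\tL)} .
\end{equation}
The required separation is thus linear in a condition number of the aggregate. Related rates are known for a leader-based method with delays \cite{pham} and for gradient methods \cite{dmd}. For undirected networks the condition number can be removed altogether, by the decomposition theorem for reversible Markov chains of Jerrum, Son, Tetali and Vigoda \cite{jstv}.

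Less is known for directed links. Martin, Mor\u{a}rescu and Ne\v{s}i\'c \cite{martin} treat time-varying networks under cut-balance and averaging conditions, and prove that the aggregate becomes exact as the separation tends to infinity. Koke \cite{koke} proves resolvent convergence for fixed directed graphs. These works allow more general internal graphs than we do, but they do not identify how large the separation has to be. Perturbation bounds for Markov chains are also relevant. The classical ones are linear in the mixing time \cite{mitro}, and the entrywise bounds of \cite{ocin} concern stationary distributions.

\textbf{Main contributions}. We find, up to a constant factor, the separation that directed and switching cluster networks need. It is $\min\{\kappa,\sqrt{r\kappa}\}$, where $\kappa$ is the counterpart of $\kappa_0$ (Theorems \ref{thm:main} and \ref{thm:sharp}). No reciprocity, dwell time or instantaneous connectivity is required of the external links. A linear condition such as \eqref{eq:old} is therefore unavoidable in this class when $r\ge\kappa$, and is too strong when $r\ll\kappa$. If the aggregate is time-invariant, the requirement drops to $\sqrt\kappa$, and also to $r^{3/2}$ regardless of the weights and cluster sizes (Theorem \ref{thm:fixed}). Theorem \ref{thm:quad} gives a version in the quadratic form of \cite{dbd}, with weaker hypotheses and a larger rate.

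\textbf{Technical Approach}. We express the aggregation error through the fast and slow variables of the adjoint system, which describes a random walker. A walker that has just entered a cluster may leave again before it has mixed, and switching links can exploit this memory. We control the effect by a logarithmic potential for each cluster, combined with a bound on a quadratic variation. Bounding a response by a quadratic variation is familiar from fluctuation--response inequalities \cite{dechant}. The quantity $\cF$ in the Appendix is a relative of the local divergence of \cite{rsw}, and we estimate it in the manner of Tanaka's formula.

\textbf{Novelty}. In contrast with \cite{dbd,jstv}, we need neither symmetry nor a stationary distribution. In contrast with \cite{martin,koke}, our condition has absolute constants and comes with a matching lower bound. The lower bound exhibits a failure that the aggregate model cannot see: beyond the threshold, a schedule of external links can slow the network down exponentially while its aggregate remains fast.

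\section{Problem Formulation}
Each of $N$ nodes holds a value $x_i\in\mathbb R$ and updates it by
\begin{equation}\label{eq:x}
\dot x_i=\sum_{j}w_{ij}(t)(x_j-x_i),\qquad\text{that is,}\qquad \dot x=-\bL(t)x .
\end{equation}
The weights are nonnegative and piecewise continuous, and need not be symmetric. We write $\|\cdot\|$ for the Euclidean norm and $\osc(x)=\max_ix_i-\min_ix_i$. Derivatives are understood almost everywhere.

The transition matrix $\Phi(t,s)$ of \eqref{eq:x} is row stochastic, so $\osc(x(t))$ is nonincreasing. Its $i$-th row is the law at time $t-s$ of a \emph{walker} that starts at node $i$ and, at time $u$, jumps from $j$ to $j'$ at rate $w_{jj'}(t-u)$. Our goal is to bound the rate at which the nodes agree. In an unbalanced network their common limit need not be the initial average.

\section{Modeling of the Cluster Network Dynamics}
The nodes are partitioned into $r\ge2$ clusters $C_1,\dots,C_r$ of sizes $N_\alpha\in[N_{\min},N_{\max}]$. In this section we introduce the aggregate, the fast and slow variables, and their adjoint counterparts.

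\subsection{Consensus Dynamics}
Write $\bL=\bL^I+\bL^E$, where $\bL^I=\mathrm{diag}(\bL_1,\dots,\bL_r)$ contains the links within clusters. Let $\bU=\mathrm{diag}(\one_{N_1},\dots,\one_{N_r})$ and $\bP=\bU^T\bU$. For $\alpha\ne\beta$ put
\[
\tw_{\alpha\beta}(t)=\sum_{i\in C_\alpha,\,j\in C_\beta}w_{ij}(t),\qquad a_{\alpha\beta}(t)=\frac{\tw_{\alpha\beta}(t)}{N_\alpha},
\]
and set $\tw_{\alpha\alpha}=a_{\alpha\alpha}=0$. Then $\tL=\bU^T\bL^E\bU$ is the Laplacian of the weights $\tw_{\alpha\beta}$. With $\bA=\bP^{-1}\tL$, the \emph{aggregate} is the system
\begin{equation}\label{eq:z}
\dot z=-\bA(t)z,\qquad z\in\mathbb R^r .
\end{equation}
We say that the aggregate is \emph{fixed} if $\bA$ is constant. The internal graphs, and the nodes that carry the external links, may still switch in that case.

\begin{assump}\label{as:graph}
There are $\sigma,d>0$ such that, for all $\alpha$ and $t$,
\[
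\one^T\bL_\alpha(t)=0,\qquad v^T\bL_\alpha(t)v\ge\sigma\|v\|^2\ \text{ for all }v\perp\one,\qquad \sum_\beta\tw_{\alpha\beta}(t)\le d .
\]
\end{assump}
This assumption is in force throughout, and we write $\delta=d/\sigma$. For fixed undirected clusters one can take $\sigma=\min_\alpha\sigma_2(\bL_\alpha)$, where $\sigma_2$ is the second smallest eigenvalue.

\subsection{Fast and slow variables}
Following \cite{dbd}, the slow variable is the vector of cluster averages $y=\bP^{-1}\bU^Tx$ and the fast variable is $e_x=x-\bU y$. The block of $e_x$ in $C_\alpha$ is $e_x^\alpha=\bW_\alpha x^\alpha$, where $\bW_\alpha=\mathbf I-\one\one^T/N_\alpha$. We measure disagreement by the seminorm
\[
V(x)=\max\Big\{\osc(x),\ \max_\alpha\|e_x^\alpha\|\Big\},
\]
and abbreviate $V(x(t))$ to $V(t)$. Note that $V(\bU z)=\osc(z)$.

\begin{lem}\label{lem:fast}
For all $s,t\ge0$ and all $\alpha$,
\[
\|e_x^\alpha(s+t)\|\le e^{-\sigma t}\|e_x^\alpha(s)\|+\delta(1-e^{-\sigma t})\osc(x(s)).
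\]
In particular, $V$ is nonincreasing along \eqref{eq:x} if $\delta\le1$.
\end{lem}
\begin{proof}
Since $\bW_\alpha\bL_\alpha=\bL_\alpha\bW_\alpha$, we have $\dot e_x^\alpha=-\bL_\alpha e_x^\alpha-\bW_\alpha(\bL^Ex)^\alpha$. The last term has norm at most $\|(\bL^Ex)^\alpha\|_1\le d\osc(x)$. Hence $\frac{d}{dt}\|e_x^\alpha\|\le-\sigma\|e_x^\alpha\|+d\osc(x(s))$ after time $s$, and we integrate.
\end{proof}

\subsection{Adjoint variables}\label{sec:adj}
Suppose that $\delta<1/4$ and put $\delta'=d/(\sigma-4d)=\delta/(1-4\delta)$. Fix $s\ge0$, $t>0$, a cluster $C_\gamma$, and a solution of \eqref{eq:x} with $y(s)\in[0,1]^r$. Let $z$ solve \eqref{eq:z} with $z(s)=y(s)$. For $u\in[0,t]$ define
\[
g(u)=z(s+t-u)\in[0,1]^r,\qquad \pi(u)^T=N_\gamma^{-1}\one_{C_\gamma}^T\Phi(s+t,s+t-u),
\]
where $\one_{C_\gamma}$ is the indicator vector of $C_\gamma$. For functions of $u$, a dot means $d/du$, and all weights are evaluated at time $s+t-u$. Thus $\pi$ is a probability vector and
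\begin{equation}\label{eq:adj}
\dot\pi=-\bL^T\pi,\qquad \dot g_\alpha=-\sum_\beta a_{\alpha\beta}(g_\beta-g_\alpha).
\end{equation}
The adjoint slow and fast variables, and their difference, are
\[
p_\alpha=\sum_{i\in C_\alpha}\pi_i,\qquad q_\alpha=\|\bW_\alpha\pi^\alpha\|,\qquad b_\alpha=p_\alpha-q_\alpha .
\]
Since $q_\alpha\le\|\pi^\alpha\|_1=p_\alpha$, we have $0\le b_\alpha\le p_\alpha$. Finally, let $k_{\alpha\beta}=|g_\beta-g_\alpha|$ and
\[
E=\sum_{\alpha,\beta}q_\alpha\tw_{\alpha\beta}k_{\alpha\beta},\qquad
\cE=\int_0^tE\,du,\qquad
\cQ=\int_0^t\sum_{\alpha,\beta}p_\alpha a_{\alpha\beta}k_{\alpha\beta}^2\,du .
\]

\begin{lem}\label{lem:adj}
The adjoint fast variables satisfy
\begin{equation}\label{eq:q}
\sum_\alpha q_\alpha\le\frac{2\delta'}{N_{\min}},\qquad
d\,q_\alpha\le\delta'\Big(\dot b_\alpha+\frac{2d}{N_\alpha}b_\alpha\Big).
\end{equation}
If $f\in\mathbb R^r$ satisfies $|f_\beta-f_\alpha|\le k_{\alpha\beta}$ for all $\alpha,\beta$, then
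\begin{equation}\label{eq:test}
\Big|\sum_\alpha\dot p_\alpha f_\alpha-\sum_{\alpha,\beta}p_\alpha a_{\alpha\beta}(f_\beta-f_\alpha)\Big|\le E .
\end{equation}
Moreover, $\cQ\le\frac14+\cE$, and
\begin{equation}\label{eq:err}
|y_\gamma(s+t)-z_\gamma(s+t)|\le\cE+2\delta'\max_\alpha\|e_x^\alpha(s)\| .
\end{equation}
\end{lem}
\begin{proof}
For $\alpha\ne\beta$ let $J_{\alpha\beta}=\sum_{i\in C_\alpha,j\in C_\beta}\pi_iw_{ij}$. Since $|\pi_i-p_\alpha/N_\alpha|\le q_\alpha$ on $C_\alpha$,
\begin{equation}\label{eq:J}
|J_{\alpha\beta}-p_\alpha a_{\alpha\beta}|\le q_\alpha\tw_{\alpha\beta}.
\end{equation}
Let $I_\alpha=\sum_{\beta\neq\alpha} J_{\beta\alpha}$ and $O_\alpha=\sum_{\beta\ne\alpha} J_{\alpha\beta}$. The block $\alpha$ of $(\bL^E)^T\pi$ has $\ell_1$ norm at most $I_\alpha+O_\alpha$. Arguing as in Lemma \ref{lem:fast} and using \eqref{eq:J}, we get
\[
\dot p_\alpha=I_\alpha-O_\alpha,\qquad \dot q_\alpha\le-\sigma q_\alpha+I_\alpha+O_\alpha,\qquad O_\alpha\le d\Big(\frac{p_\alpha}{N_\alpha}+q_\alpha\Big).
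\]
Summing over $\alpha$ gives $\sum\dot q_\alpha\le-(\sigma-2d)\sum q_\alpha+2d/N_{\min}$. As $q(0)=0$, the first bound in \eqref{eq:q} follows. Eliminating $I_\alpha$ gives
\[
\sigma q_\alpha\le\dot b_\alpha+2O_\alpha\le\dot b_\alpha+\frac{2d}{N_\alpha}b_\alpha+4dq_\alpha,
\]
which is the second bound.

Next, $\sum_\alpha\dot p_\alpha f_\alpha=\sum_{\alpha\ne\beta}J_{\alpha\beta}(f_\beta-f_\alpha)$, so \eqref{eq:J} implies \eqref{eq:test}. For $f_\alpha=(g_\alpha-\frac12)^2\in[0,\frac14]$, relations \eqref{eq:adj} and \eqref{eq:test} give $\frac d{du}p^Tf\ge\sum p_\alpha a_{\alpha\beta}k_{\alpha\beta}^2-E$. Hence $\cQ\le\frac14+\cE$. For $f=g$ they give $|\frac d{du}p^Tg|\le E$. Now $p(0)^Tg(0)=z_\gamma(s+t)$, while
\[
y_\gamma(s+t)=\pi(t)^Tx(s)=p(t)^Tg(t)+\sum_\alpha(\bW_\alpha\pi^\alpha(t))^Te_x^\alpha(s).
\]
Together with \eqref{eq:q}, this proves \eqref{eq:err}.
\end{proof}

\section{Main results}
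Our only connectivity requirement on the external links is that the aggregate converges.

\begin{assump}\label{as:agg}
There is $\tau>0$ such that $\osc(z(s+\tau))\le e^{-1}\osc(z(s))$ for every $s\ge0$ and every solution of \eqref{eq:z}.
\end{assump}

Put $\kappa=d\tau/N_{\min}$. Since $\|\dot z\|_\infty\le d\osc(z)/N_{\min}$, Assumption \ref{as:agg} forces $1-2\kappa\le e^{-1}$. After enlarging $d$ by a factor of at most $4$, we may and do assume that $\kappa\ge1$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}\sqrt\kappa&\text{if the aggregate is fixed,}\\ \min\{\kappa,\sqrt{r\kappa}\}&\text{otherwise,}\end{cases}
\qquad\qquad \epsilon=\frac{d\,\Gamma}{\sigma}.
\end{equation}
The next three lemmas are proved in the Appendix. The first two use the setting of Section \ref{sec:adj}.

\begin{lem}\label{lem:E}
If $t\le\tau$, then $\cE\le4\delta'\Gamma(1+\cE)$.
\end{lem}

\begin{lem}\label{lem:Efixed}
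If the aggregate is fixed and $t\|\bA y(s)\|_\infty\le r$, then $\cE\le\delta'r^{3/2}(16+10\cE)$.
\end{lem}

\begin{lem}\label{lem:smooth}
If the aggregate is fixed, then $t\|\bA e^{-t\bA}z\|_\infty\le\frac r2\osc(z)$ for all $t\ge0$ and $z\in\mathbb R^r$.
\end{lem}

Lemma \ref{lem:smooth} is a norm counterpart of the eigenvalue sector of Dmitriev and Dynkin \cite{dd}.

\begin{assump}\label{as:sep}
The network satisfies $\sigma\ge110\,d\,\Gamma$, that is, $\epsilon\le1/110$.
\end{assump}

\begin{remark}
Condition \eqref{eq:old} reads $\sigma\ge2d\kappa$ if $d$ is taken to be $\|\tL\|$ and $\tau$ is replaced by the relaxation time bound $N_{\max}/\sigma_2(\tL)$. Assumption \ref{as:sep} has $\Gamma\le\kappa$ in place of $\kappa$. In an undirected network $\tau$ can exceed that bound by a logarithmic factor, so we make the exact comparison with \cite{dbd} in Theorem \ref{thm:quad}. We have not optimized any numerical constant.
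\end{remark}

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:graph}--\ref{as:sep}, every solution of \eqref{eq:x} satisfies
\begin{equation}\label{eq:rate}
V(t)\le e^{\,1-(1-55\epsilon)t/\tau}\,V(0),\qquad t\ge0 .
\end{equation}
Moreover, if $z$ solves \eqref{eq:z} with $z(s)=y(s)$, then
\begin{equation}\label{eq:track}
\|y(s+t)-z(s+t)\|_\infty\le8\epsilon\,V(s),\qquad 0\le t\le\tau .
\end{equation}
\end{thm}

\begin{remark}
1. The rate in \eqref{eq:rate} is at least $1/(2\tau)$, and it tends to $1/\tau$ as $\epsilon\to0$.\\
2. The comparison is two-sided. For $x(s)=\bU z(s)$ and $t\le\tau$, \eqref{eq:track} gives $V(s+t)\ge\osc(z(s+t))-16\epsilon V(s)$.
\end{remark}

\begin{proof}
By scaling and adding a constant, we may assume that $V(s)=1$ and $y(s)\in[0,1]^r$. Since $\delta\le\epsilon$, we have $\delta'\Gamma\le\epsilon/(1-4\epsilon)$. Lemma \ref{lem:E} then gives $(1-8\epsilon)\cE\le4\epsilon$, so $\cE\le5\epsilon$. Also $2\delta'\le3\epsilon$. Thus \eqref{eq:track} follows from \eqref{eq:err}.

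Next, $\sigma\tau\ge1/\delta$, so $e^{-\sigma\tau}\le\delta$ and Lemma \ref{lem:fast} gives $\|e_x^\alpha(s+\tau)\|\le2\delta$. From $x=\bU y+e_x$, \eqref{eq:track} and Assumption \ref{as:agg} we obtain
\[
V(s+\tau)\le e^{-1}+16\epsilon+4\delta\le e^{-1}(1+55\epsilon)\le e^{-(1-55\epsilon)} .
\]
We apply this at $s=0,\tau,2\tau,\dots$ and use the monotonicity of $V$ to get \eqref{eq:rate}.
\end{proof}

The number $\kappa$ can be arbitrarily large even when $r$ is small. For a fixed aggregate it can be removed from the hypothesis.

\begin{thm}\label{thm:fixed}
Let Assumptions \ref{as:graph} and \ref{as:agg} hold with a fixed aggregate, and let $\epsilon_*=r^{3/2}d/\sigma\le1/3600$. Then
\[
V(t)\le e^{\,1-(1-40\sqrt{\epsilon_*})t/\tau}\,V(0),\qquad t\ge0 .
\]
\end{thm}

\begin{proof}
Put $\eta=40\epsilon_*\le1/90$ and consider the seminorms $|z|_t=\max\{\osc(z),\,t\|\bA z\|_\infty/r\}$. We have $|z|_{ct}\le c|z|_t$ for $c\ge1$, and Lemma \ref{lem:smooth} gives $|e^{-t\bA}z|_{2t}\le\osc(z)$.

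\emph{Step 1: slowly varying states are tracked.} We claim that, for all $s$, $t$ and $z$,
\begin{equation}\label{eq:step1}
V\big(\Phi(s+t,s)\bU z-\bU e^{-t\bA}z\big)\le\eta|z|_t .
\end{equation}
We may assume that $|z|_t=1$ and $z\in[0,1]^r$. Take $x(s)=\bU z$. Lemma \ref{lem:Efixed} gives $(1-14\epsilon_*)\cE\le16\epsilon_*$, so $\cE\le17\epsilon_*$. Lemma \ref{lem:fast} gives $\|e_x^\alpha(s+t)\|\le\delta$. By \eqref{eq:err}, the left side of \eqref{eq:step1} is at most $34\epsilon_*+2\delta\le\eta$.

\emph{Step 2: every state becomes slowly varying.} Let $t_0=\ln(1/\delta)/\sigma\le1/d$. We claim that for all $t\ge t_0$, all $s$ and all $x\in\mathbb R^N$ there is $z$ with
\begin{equation}\label{eq:step2}
V\big(\Phi(s+t,s)x-\bU z\big)\le4\eta V(x),\qquad |z|_t\le2V(x).
\end{equation}
By the monotonicity of $V$, any such $z$ has $\osc(z)\le(1+4\eta)V(x)$.

For $t\in[t_0,2t_0]$, let $z$ be the slow variable of $\Phi(s+t,s)x$. The remainder has seminorm at most $4\delta V(x)$ by Lemma \ref{lem:fast}, and $t\|\bA z\|_\infty\le2t_0d\osc(z)\le rV(x)$. So \eqref{eq:step2} holds for these $t$.

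It remains to pass from $t$ to $2t$. Let $V(x)=1$ and $\Phi'=\Phi(s+2t,s+t)$. Using \eqref{eq:step2} twice and \eqref{eq:step1} once, write
\[
\Phi(s+t,s)x=\bU z+\xi,\qquad \Phi'\xi=\bU z'+\xi',\qquad \Phi'\bU z=\bU e^{-t\bA}z+\xi'',
\]
where $V(\xi)\le4\eta$, $|z'|_t\le8\eta$, $V(\xi')\le16\eta^2$ and $V(\xi'')\le2\eta$. For $z^+=e^{-t\bA}z+z'$ the remainder at time $s+2t$ is $\xi'+\xi''$, whose seminorm is at most $4\eta$. Also $|z^+|_{2t}\le1+4\eta+16\eta\le2$. This proves the claim.

\emph{Step 3: contraction.} Let $\theta=15\sqrt{\epsilon_*}\le1/4$. Then $\sigma\theta\tau\ge15/\sqrt\delta\ge\ln(1/\delta)$, so \eqref{eq:step2} applies to $x(s)$ with $t=\theta\tau$. The resulting $z$ has $|z|_\tau\le2V(s)/\theta$. Applying \eqref{eq:step1} over the next $\tau$ time units, we get
\[
V(s+(1+\theta)\tau)\le\Big(\frac{1+4\eta}{e}+\frac{2\eta}\theta+4\eta\Big)V(s)\le e^{-1}\big(1+25\sqrt{\epsilon_*}\big)V(s).
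\]
Since $(1-25\sqrt{\epsilon_*})/(1+\theta)\ge1-40\sqrt{\epsilon_*}$, iteration completes the proof.
\end{proof}

The general threshold in Theorem \ref{thm:main} and the threshold in Theorem \ref{thm:fixed} both have the right order. The networks that show this are built in Section \ref{sec:ex}.

\begin{thm}\label{thm:sharp}
(a) Let $r\ge4$, let $\kappa$ be a positive multiple of $28$, let $0<\delta\le1$, and put $\epsilon=\delta\min\{\kappa,\sqrt{r\kappa}\}$. There is a network satisfying Assumptions \ref{as:graph} and \ref{as:agg} with these parameters, with clusters of equal size and fixed undirected internal graphs, and a solution with $V(0)=1$ such that
\[
V(j\tau)\ge\big(1-e^{-\epsilon/1400}\big)^{7j},\qquad j=1,2,\dots
\]
(b) There is an absolute constant $c>0$ with the following property. Let $r=3n+1$ with $n$ even and large enough, and let $32\le\epsilon_*\le\sqrt r$. There is a time-invariant network satisfying Assumptions \ref{as:graph} and \ref{as:agg} with $r^{3/2}d/\sigma=\epsilon_*$, and a solution with $V(0)=1$ and $V(c\,\epsilon_*\tau)\ge1/2$.
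\end{thm}

\begin{remark}
Hence no estimate $V(t)\le Ce^{-t/(C\tau)}V(0)$ with an absolute constant $C$ survives if either threshold is lowered by an unbounded factor. Part (a) with $r=4$ also shows that Theorem \ref{thm:fixed} fails for switching aggregates. For fixed aggregates, we do not claim that $\min\{\sqrt\kappa,r^{3/2}\}$ is optimal for every pair $(r,\kappa)$.
\end{remark}

We close this section with the quadratic form of the result. Let $\bar x=\one^Tx/N$ and $v=\bU y-\bar x\one$, and consider the composite function $V_\omega=\frac12\|v\|^2+\frac\omega2\|e_x\|^2$, which is adapted from \cite{dbd}.

\begin{thm}\label{thm:quad}
Let Assumption \ref{as:graph} hold, and let $\mu>0$ and $\theta\in(0,1)$. Suppose that at all times $\one^T\tL=0$, and that $z^T\tL z\ge\mu z^T\bP z$ whenever $\one^T\bP z=0$. Then
\[
V_\omega(t)\le e^{-2(1-\theta)\mu t}\,V_\omega(0)
\]
in each of the following cases:

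(a) $\omega=\sqrt{2d/(\mu N_{\min})}$ and $\sigma\ge\mu+2d+2\omega d/\theta$;

(b) $\bL^E(t)$ is symmetric, $\omega=1$ and $\sigma\ge(1-\theta)(\mu+2d/\theta)$.
\end{thm}

\begin{remark}
1. In the setting of \cite{dbd} we can take $d=\|\tL\|$ and $\mu=\sigma_2(\tL)/N_{\max}\le d$. Part (a), which allows directed links, then asks for a separation of order $\sqrt{\kappa_0}$. Part (b) is in substance the decomposition bound of \cite{jstv}, and is included only for comparison. Under \eqref{eq:old} it applies with $\theta=3/5$ and gives the rate $4\mu/5$ in place of $\mu/2$.\\
2. Unlike the function in \cite{dbd}, $V_\omega$ weights each cluster average by the size of the cluster. Some such change is needed for unequal sizes. Take a path of three clusters with unit links, $y=(1,2,-3)^T$ and $e_x=0$. The unweighted function then has derivative $1/N_1-12/N_2-15/N_3$. This is positive for $N_2=N_3=28N_1$, however large $\sigma$ is.
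\end{remark}

\begin{proof}
The vectors $v$ and $e_x$ are orthogonal projections of $x$, and $v^T\bL^I=0$. Hence
\[
\dot V_\omega=-(v+\omega e_x)^T\bL^E(v+e_x)-\omega e_x^T\bL^Ie_x .
\]
Since $\one^T\tL=0$, the external weights into and out of each node total at most $d$ each. So $\|\bL^E\|\le2d$. Also
\[
D:=v^T\bL^Ev=\tfrac12\sum_{\alpha,\beta}\tw_{\alpha\beta}(y_\alpha-y_\beta)^2\ge\mu\|v\|^2 .
\]
In case (a), with sums taken over external links, the Cauchy--Schwarz inequality gives $\|\bL^Ev\|^2\le d\sum w_{ij}(v_i-v_j)^2=2dD$ and
\[
|v^T\bL^Ee_x|^2\le\sum w_{ij}v_i^2\,\sum w_{ij}(e_{x,i}-e_{x,j})^2\le\frac{d\|v\|^2}{N_{\min}}\cdot4d\|e_x\|^2\le2\omega^2dD\|e_x\|^2 .
\]
The two cross terms therefore total at most $2\omega\sqrt{2dD}\|e_x\|\le\theta D+2\omega^2d\|e_x\|^2/\theta$, and
\[
\dot V_\omega\le-(1-\theta)D-\omega(\sigma-2d-2\omega d/\theta)\|e_x\|^2\le-2(1-\theta)\mu V_\omega .
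\]
In case (b), $(v+e_x)^T\bL^E(v+e_x)\ge(1-\theta)D-2d(\theta^{-1}-1)\|e_x\|^2$, which leads to the same conclusion.
\end{proof}

\section{Worst-case networks}\label{sec:ex}
In this section we prove Theorem \ref{thm:sharp}. We describe each network by the jump rates of its walker, and compare it with the aggregate walker, whose rates are $a_{\alpha\beta}$. We use Doeblin's criterion: if every row of a stochastic matrix dominates one nonnegative vector of total mass $c$, then the matrix contracts $\osc$ by the factor $1-c$.

\subsection{Switching Network}
Put $d=1$, $\sigma=1/\delta$, $m=r-3$, $n=\kappa/28$ and $\varphi=\frac12\min\{1,\sqrt{m/n}\}$. The clusters are a hub $H$, relays $R_1,\dots,R_m$, a trap $T$ and a sink $S$. Each is a complete graph on $M\ge m/\varphi$ nodes with weights $\sigma/M$, so its gap is $\sigma$. Each has one marked node, its gateway.

We use two kinds of links from a cluster $C$ to a cluster $C'$. A \emph{spread link} gives every node of $C$ the rate $1/M$ to the gateway of $C'$. A \emph{direct link} gives only the gateway of $C$ the rate $1$ to the gateway of $C'$. Both have total weight $1$ and aggregate rate $1/M$.

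The walker sees the following schedule, repeated with period $4nM$. The network \eqref{eq:x} uses its time reversal.
\begin{enumerate}
\item For a time $M$, there are spread links to $H$ from $T$ and from all relays.
\item Then come $n$ rounds. A round begins with spread links from all relays to $H$ for a time $M$. This is followed by $m$ slots, each of length $\varphi M/m\ge1$. In slot $k$ there is a spread link from $H$ to $R_k$ and a direct link from $R_k$ to $T$.
\item For a time $M$, there are spread links to $S$ from $H$ and from all relays. There are no external links in the rest of the period.
\end{enumerate}
No cluster has two outgoing links at once, so Assumption \ref{as:graph} holds.

\emph{The aggregate is fast.} From any cluster other than $S$, the aggregate walker is in $H$ after stage 1 with probability at least $1-e^{-1}$. Condition on this event. In each round the probability of being in $R_k$ is first multiplied by $e^{-1}$ and then raised by at most $\varphi/m$. It therefore never exceeds $2\varphi/m$. So the probability of entering $T$ during stage 2 is at most
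\[
nm\cdot\frac{2\varphi}m\cdot\frac\varphi m\le\frac12 .
\]
The walker thus reaches $S$ within the period with probability at least $(1-e^{-1})^2/2\ge1/6$, and it never leaves $S$. Every window of seven periods contains six full ones, and $(5/6)^6<e^{-1}$. Hence Assumption \ref{as:agg} holds with $\tau=28nM$, which gives the prescribed $\kappa$.

\emph{The network is slow.} Suppose that the true walker starts a round in $H$ or in a relay. It is in $H$ when the slots begin with probability at least $1-e^{-1}$. It then leaves $H$ during the first half of some slot with probability at least $e^{-1/2}\varphi/2$. It lands on the gateway of the active relay, where its total jump rate is at most $1+\sigma$. Its next jump goes to $T$, within the same slot, with probability at least
\[
\int_0^{1/2}e^{-(1+\sigma)u}\,du\ge\frac{1}{2(1+\sigma)}\ge\frac\delta4 .
\]
So each round sends it to $T$ with probability at least $\varphi\delta/25$.

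A walker that is in $T$ at any time in stage 2 stays there until the period ends. Since $m\ge r/4$, we have $n\varphi\ge\min\{\kappa,\sqrt{r\kappa}\}/56$. From any node outside $S$, the probability of reaching $S$ within a period is therefore at most $e^{-n\varphi\delta/25}\le e^{-\epsilon/1400}$.

Let $x(0)$ equal $0$ on $S$ and $1$ elsewhere. Then $V(0)=1$ and $x$ remains $0$ on $S$. For $i\notin S$, $x_i(j\tau)$ is the probability of avoiding $S$ for $7j$ periods. This proves Theorem \ref{thm:sharp}(a). \qed

\subsection{Fixed Network}
We build two rings whose mean lap times agree in the network but differ in the aggregate. The true walker then keeps its phase for a long time, while the aggregate walker loses it. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

Put $\delta=\epsilon_*/r^{3/2}\le1/n$, $w=n^{3/2}$, $d=2w$ and $\sigma=d/\delta$. Each ring starts with a chain of $n$ singleton clusters, each of which is left at rate $1$. The chain is followed by a delay.

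The delay of ring 1 has levels $0,\dots,n-1$ and is entered at level $0$. Level $0$ is a singleton $u_0$ with rate $w$ to $u_1$. Level $k\ge1$ is a cluster $\{u_k,v_k\}$ with an undirected edge of weight $\sigma/2$. It has rate $w$ from $u_k$ to $u_{k-1}$ and rate $w$ from $v_k$ to $u_{k+1}$. The jump to ``$u_n$'' ends the lap. Let $h$ be the mean duration of this delay for the true walker. The delay of ring 2 is one singleton that is left at rate $1/h$. There are $3n+1$ clusters, and Assumption \ref{as:graph} holds.

\emph{The delays.} The true walker enters level $k\ge1$ at $u_k$. By symmetry, its probability $\rho$ of leaving upward satisfies $\rho=\frac{\sigma/2}{w+\sigma/2}(1-\rho)$, so $\rho=1/(2+\delta)$. The mean number $m_k$ of external jumps needed to pass from level $k$ to level $k+1$ thus obeys $m_0=1$ and $m_k=2+\delta+(1+\delta)m_{k-1}$. By induction,
\[
2k+1+\delta k(k+1)\le m_k\le(2k+1)(1+\delta)^k .
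\]
External jumps occur at rate $w$ at every node of the delay, so $h=\sum_{k<n}m_k/w$. For the aggregate walker the same formulas hold with $\delta=0$, and its mean delay is $\sqrt n$. Since $r\le4n$, the difference $\Delta=h-\sqrt n$ satisfies
\[
1\le\epsilon_*/32\le\delta n^{3/2}/4\le\Delta\le(e-1)\sqrt n .
\]
For either walker, every state of a delay is visited before the delay ends. The mean remaining time from any state is therefore at most the mean of the whole delay. By the Markov property, the second moment of the delay is at most twice its squared mean. So every delay has variance at most $h^2\le8n$.

Put $\ell=n+\sqrt n$ and $K=\ell/\Delta\ge\sqrt n/2$. We split the rate of the jump that ends a lap, so that the walker moves to the first node of the other ring with probability $1/K$, and to the first node of the same ring otherwise. These choices are independent of all durations.

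\emph{The network is slow.} On either ring, a true lap has mean $n+h$ and variance at most $9n$. Let $k+1=\lfloor n/1152\rfloor$ and $t=k(n+h)+n/4\ge cn^2$. A walker that starts at node $1$ of a chain enters and leaves the first half of the chain in lap $k+1$ at times with means $t-n/4$ and $t+n/4$. Their variances are at most $9(k+1)n$. By Chebyshev's inequality, the walker is in the first half of a chain at time $t$ with probability at least $1-288(k+1)/n\ge3/4$. In the same way, a walker that starts at node $n/2+1$ is in a second half with probability at least $3/4$. If $x(0)$ is the indicator of the two first halves, then $V(0)=1$ and $V(t)\ge1/2$.

\emph{The aggregate is fast.} Let $o$ be the first node of ring 1. Start the aggregate walker at $o$, and let $Z$ be the time of its first move from ring 2 back to $o$. It makes $i\ge1$ laps of ring 1 and then $j\ge1$ laps of ring 2 with probability $K^{-2}(1-1/K)^{k-2}$, where now $k=i+j$.

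Given $i$ and $j$, the time $Z$ has mean $k\ell+j\Delta$. It is the sum of a Gamma$(kn,1)$ variable and an independent variable of variance at most $8kn$. The latter is within $4\sqrt{kn}$ of its mean with probability at least $1/2$. By Stirling's formula, the Gamma density is at least $c/\sqrt{kn}$ within $5\sqrt{kn}$ of its mean, for large $n$. So the conditional density of $Z$ is at least $c/\sqrt{kn}$ within $\sqrt{kn}$ of $k\ell+j\Delta$.

Fix $t\in[6K\ell,11K\ell]$. Let $k=\lfloor t/\ell\rfloor-1\in[5K,11K]$ and $j_0=(t-k\ell)/\Delta\in[K,2K]$. For large $n$ we have
\[
1\le\sqrt{kn}/\Delta\le\sqrt{kK}\le k/\sqrt5 .
\]
Hence there are at least $\sqrt{kn}/(2\Delta)$ integers $j\in[j_0,j_0+\sqrt{kn}/\Delta]$, and all of them satisfy $1\le j<k$. Each pair $(k-j,j)$ has probability at least $cK^{-2}$. The density of $Z$ at $t$ is therefore at least $c/(K^2\Delta)=c/(K\ell)$.

From any cluster, the time $Z_0$ needed to reach $o$ has mean at most $\ell+K(\ell+\Delta)\le2K\ell$. So $Z_0\le4K\ell$ with probability at least $1/2$. The walker is at $o$ at the stopping time $Z_0+Z$, and this time has density at least $c/(K\ell)$ on $[10K\ell,11K\ell]$. By the strong Markov property, all rows of $e^{-11K\ell\bA}$ dominate one vector of mass $c$. Thus Assumption \ref{as:agg} holds with $\tau=CK\ell\le Cn^2/\epsilon_*$. Since $V(cn^2)\ge1/2$, Theorem \ref{thm:sharp}(b) follows. \qed

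\section{Appendix}
We use the notation of Section \ref{sec:adj}, together with
\[
F_\alpha=p_\alpha\sum_\beta a_{\alpha\beta}k_{\alpha\beta},\qquad \cF=\int_0^t\sum_\alpha F_\alpha\,du,\qquad \Lambda=\int_0^t\|\dot g\|_\infty\,du .
\]

\subsection{Proof of Lemma \ref{lem:E}}
\begin{proof}
We treat the three possible values of $\Gamma$ in turn.

\emph{Case $\Gamma=\kappa$.} By \eqref{eq:q}, $E\le d\sum_\alpha q_\alpha\le2\delta'd/N_{\min}$. Hence $\cE\le2\delta'\kappa$.

\emph{Case $\Gamma=\sqrt{r\kappa}$, where $r\le\kappa$.} For $k\in[0,1]$, $b\ge0$ and $\eta>0$ we have
\[
k\Big(1-\frac{bk}\eta\Big)\le\frac{k}{1+bk/\eta}\le\frac{\eta}{b+\eta},
\qquad\text{so}\qquad k\le\frac\eta{b+\eta}+\frac{bk^2}\eta .
\]
We use this with $k=k_{\alpha\beta}$, $b=b_\alpha\le p_\alpha$ and $\eta=\eta_\alpha=N_\alpha/(2\Gamma N_{\min})$. Since $\tw_{\alpha\beta}=N_\alpha a_{\alpha\beta}$,
\begin{equation}\label{eq:split}
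E\le\sum_\alpha\frac{d\,q_\alpha\eta_\alpha}{b_\alpha+\eta_\alpha}+\sum_{\alpha,\beta}\frac{q_\alpha N_\alpha}{\eta_\alpha}\,p_\alpha a_{\alpha\beta}k_{\alpha\beta}^2 .
\end{equation}
By the first bound in \eqref{eq:q}, $q_\alpha N_\alpha/\eta_\alpha\le4\delta'\Gamma$. By the second bound, and because $0\le b_\alpha\le1$,
\[
\int_0^t\frac{d\,q_\alpha\eta_\alpha}{b_\alpha+\eta_\alpha}\,du
\le\delta'\Big(\eta_\alpha\ln\Big(1+\frac1{\eta_\alpha}\Big)+\frac{2d\tau\eta_\alpha}{N_\alpha}\Big)\le\delta'\Big(1+\frac\kappa\Gamma\Big).
\]
We integrate \eqref{eq:split} and use $r\le\Gamma$, $r\kappa=\Gamma^2$ and $\cQ\le\frac14+\cE$ to get
\[
\cE\le\delta'\Big(r+\frac{r\kappa}\Gamma\Big)+4\delta'\Gamma\cQ\le\delta'\Gamma(3+4\cE).
\]

\emph{Fixed aggregate, $\Gamma=\sqrt\kappa$.} Let $Y_\alpha=\sum_\beta\tw_{\alpha\beta}k_{\alpha\beta}\in[0,d]$. The weights $\tw_{\alpha\beta}$ are constant, so $|\dot Y_\alpha|\le2d\|\dot g\|_\infty$. Multiply the second bound in \eqref{eq:q} by $Y_\alpha/d$, sum over $\alpha$, and integrate the terms $\dot b_\alpha Y_\alpha$ by parts. Since $\sum_\alpha b_\alpha\le1$ and $b_\alpha Y_\alpha/N_\alpha\le F_\alpha$, this gives
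\begin{equation}\label{eq:parts}
\cE\le\delta'(1+2\Lambda+2\cF).
\end{equation}
This inequality does not require $t\le\tau$.

For $t\le\tau$, the Cauchy--Schwarz inequality gives $\cF\le\sqrt{\kappa\cQ}\le\sqrt\kappa(\frac12+\cE)$. To bound $\Lambda$, let $a=d/N_{\min}$. The matrix $\mathbf S=\mathbf I-\bA/a$ is stochastic, and $e^{-u\bA}=\mathbb E[\mathbf S^X]$ for a Poisson variable $X$ of mean $au$. Differentiating in $u$, we find for $z\in[0,1]^r$ that
\[
\|\bA e^{-u\bA}z\|_\infty=\frac1u\Big\|\mathbb E\big[(X-au)\mathbf S^X(z-\tfrac12\one)\big]\Big\|_\infty\le\frac12\sqrt{\frac au}.
\]
Hence $\Lambda\le\sqrt{at}\le\sqrt\kappa$, and \eqref{eq:parts} yields $\cE\le\delta'\sqrt\kappa(4+2\cE)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:Efixed}}
\begin{proof}
Since $e^{-u\bA}$ is stochastic and commutes with $\bA$, we have $\Lambda\le t\|\bA y(s)\|_\infty\le r$. In view of \eqref{eq:parts}, we need to bound $\cF$.

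Let $B(c,c')=|c'|-|c|-\sgn(c)(c'-c)$, with $\sgn(0)=0$. Then $B\ge0$ and $B(0,c')=|c'|$. Define
\[
\psi(u,m)=\sum_\beta p_\beta(u)|g_\beta(u)-m|+\int_0^uE,\qquad m\in[0,1].
\]
For a Lipschitz function $f$ one has $\frac d{du}|f|=\sgn(f)\dot f$ almost everywhere. So for any Lipschitz curve $m(u)$, \eqref{eq:adj} and \eqref{eq:test} give
\begin{equation}\label{eq:tanaka}
\frac d{du}\psi(u,m(u))\ge\sum_{\beta,\nu}p_\beta a_{\beta\nu}B(g_\beta-m,g_\nu-m)+\zeta\dot m,
\qquad \zeta=\sum_\beta p_\beta\sgn(m-g_\beta).
\end{equation}
Here $\zeta\in[-1,1]$ is a subgradient of the convex function $\psi(u,\cdot)$ at $m$. Constant curves show that $\psi$ is nondecreasing in $u$. Therefore, for each $\xi$, the function
\[
\chi(u,\xi)=\min_{m\in[0,1]}\big[\psi(u,m)-\xi m\big]
\]
is Lipschitz and nondecreasing in $u$, and it increases by at most $1+\cE$ on $[0,t]$.

Now fix $\alpha$ and take $m(u)=g_\alpha(u)$. The terms with $\beta=\alpha$ in \eqref{eq:tanaka} give $\frac d{du}\psi(u,g_\alpha)\ge F_\alpha+\zeta\dot g_\alpha$. Consider
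\[
D(u,\xi)=\psi(u,g_\alpha)-\xi g_\alpha-\chi(u,\xi)=\max_{m\in[0,1]}\big[\psi(u,g_\alpha)-\psi(u,m)+\xi(m-g_\alpha)\big].
\]
As a function of $\xi$, it is nonnegative, convex and $1$-Lipschitz, and it vanishes at $\xi=\zeta$.

Let $K=\lceil\sqrt r\rceil$, and let $D_*(u)$ be the minimum of $D(u,j/K)$ over the integers $|j|\le K$. By convexity, the minimum is attained at some $j$ with $|j/K-\zeta|\le1/K$. In particular $0\le D_*\le1/K$. At almost every $u$, the derivative of $D_*$ equals that of $D(\cdot,j/K)$ for every minimizing $j$, because their difference has an extremum at $u$. Thus
\[
\dot D_*\ge F_\alpha-\frac{|\dot g_\alpha|}K-\sum_{|j|\le K}\partial_u\chi(u,j/K).
\]
Integration gives
\[
\int_0^tF_\alpha\,du\le\frac{1+\Lambda}K+(2K+1)(1+\cE)\le\sqrt r\,(7+5\cE).
\]
So $\cF\le r^{3/2}(7+5\cE)$. We insert this in \eqref{eq:parts} and use $1+2r\le2r^{3/2}$ for $r\ge2$.
\end{proof}

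\subsection{Proof of Lemma \ref{lem:smooth}}
\begin{proof}
We may assume that $z\in[0,1]^r$ and $\osc(z)=1$. Fix $t_1>0$ and let $\Theta=\max_{0\le t\le t_1}t\|\bA e^{-t\bA}z\|_\infty$. For $t\le t_1$ and an index $\gamma$, let $g(u)=e^{-(t-u)\bA}z$, and in this proof let $p(u)^T$ be row $\gamma$ of $e^{-u\bA}$.

The function $G=\sum_{\alpha,\beta}p_\alpha p_\beta|g_\alpha-g_\beta|$ takes values in $[0,\frac12]$. With $B$ as in the previous proof, we differentiate and keep only the terms with $\beta=\alpha$:
\[
\dot G=2\sum_{\alpha,\beta,\nu}p_\alpha p_\beta a_{\beta\nu}B(g_\beta-g_\alpha,g_\nu-g_\alpha)\ge2\sum_\alpha p_\alpha^2|\dot g_\alpha| .
\]
The number $h=p(u)^T\dot g(u)=(\bA e^{-t\bA}z)_\gamma$ does not depend on $u$. By the Cauchy--Schwarz inequality,
\[
h^2\le\Big(\sum_\alpha p_\alpha^2|\dot g_\alpha|\Big)\Big(\sum_\alpha|\dot g_\alpha|\Big)\le\frac{\dot G}2\cdot\frac{r\Theta}{t-u}.
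\]
Multiplying by $t-u$ and integrating over $[0,t]$ gives $h^2t^2\le r\Theta/2$. Maximizing over $\gamma$ and $t$ gives $\Theta^2\le r\Theta/2$, so $\Theta\le r/2$. Since $t_1$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
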